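\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{The Cost of Testing for Halfspaces with Corrupted Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

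\begin{document}
\maketitle

\begin{abstract}
We prove a superpolynomial gap, in the statistical query model, between learning and testably learning origin-centered halfspaces when only the marginal is tested. Gollakota, Klivans, Stavropoulos and Vasilyan gave polynomial-time tester-learners that match ordinary learners under Massart noise and under adversarial noise. We show that no such match is possible when both kinds of noise are present.

Suppose that the labels have Massart noise of rate $(1-\beta)/2$ and that a $\rho$ fraction of them is then corrupted. For every isotropic log-concave target, including the Gaussian, the best excess error of a tester-learner of complexity $d^{\Theta(k)}$ is $\rho/\beta^{1+1/k}$, up to factors polynomial in $k$ and $\log(1/\beta)$. A learner that trusts the marginal attains excess error $(\rho/\beta)\polylog(1/\beta)$ in fully polynomial time. For $\beta=1/d$, obtaining such a guarantee testably has complexity $d^{\Theta(\log d/\log\log d)}$.

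The lower bound places the corruptions in a tail that moment tests cannot see, where a few labels cancel the evidence of many. Both upper bounds come from one reweighting algorithm, which also gives a polynomial-time tester-learner for Tsybakov noise.
\end{abstract}

\section{Introduction}

Efficient algorithms for learning noisy halfspaces usually assume that the examples have a Gaussian or log-concave distribution. Testable learning \cite{RV23} asks for guarantees that survive the failure of this assumption. A tester-learner must accept when the marginal is a given target $D^*$, and it must be unlikely to accept and output a poor hypothesis, whatever the marginal is.

For origin-centered Gaussian halfspaces, this requirement has so far cost at most a polynomial overhead. Error $\opt+\eps$ is testably attainable in time $d^{\widetilde O(1/\eps^2)}$, as it is without a tester \cite{RV23,GKK23}. In fully polynomial time, Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23a} obtain $\opt+\eps$ under Massart noise and $O(\opt)+\eps$ under adversarial noise. These are the guarantees of the ordinary learners of \cite{ABL17,DKTZ20a,DKTZ20b}.

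The two theorems of \cite{GKSV23a} are proved with the same algorithm, and they are the endpoints of one problem. Say that the labels have \emph{$(\beta,\rho)$-noise} if they arise from a halfspace by Massart noise of rate at most $\eta=(1-\beta)/2$, followed by arbitrary changes of total probability $\rho$. The case $\rho=0$ is Massart noise, and the case $\beta=1$ is adversarial noise with $\rho=\opt$. We ask how far the results of \cite{GKSV23a} extend between these endpoints, and whether testing remains free there.

\paragraph{Our contributions}
Our main result is a lower bound for statistical query (SQ) algorithms. It holds separately for each target marginal.

\begin{theorem}[Formally stated as Theorem~\ref{thm:lower}]\label{thm:intro-lower}
Let $D^*$ be any isotropic log-concave distribution on $\R^d$. Under $(\beta,\rho)$-noise with $\beta\ll 1/k^2$, an SQ tester-learner for $D^*$ needs tolerance $d^{-\Omega(k)}$ or $2^{d^{\Omega(1)}}$ queries to achieve error
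\[
\opt+ck^{-3}\min\{1,\ \rho/\beta^{1+1/k}\}.
\]
\end{theorem}

The tradeoff is tight, and it disappears if the marginal need not be tested.

\begin{theorem}[Formally stated as Theorem~\ref{thm:upper}]\label{thm:intro-upper}
Under $(\beta,\rho)$-noise and for any such $D^*$, there is an SQ tester-learner with running time $d^{O(k)}\poly(1/\beta,1/\eps)$ and error
\[
\opt+O\big(k^4\log^2(2/\beta)\big)\cdot\rho/\beta^{1+1/k}+\eps .
\]
If the marginal is promised to be isotropic and log-concave, there is an SQ learner with running time $\poly(d,1/\beta,1/\eps)$ and error $\opt+O(\log^6(2/\beta))\cdot\rho/\beta+\eps$.
\end{theorem}

Even ordinary SQ learners of polynomial complexity incur excess error $\Omega(\rho/\beta)$ (Proposition~\ref{prop:classical}), so the second guarantee is also tight up to logarithms. Together the theorems determine the cost of testing.

\begin{corollary}\label{cor:sep}
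Let $\beta=1/d$, $\rho=\eps=1/d^2$ and $\log^{12}d\le\Lambda\le d^{1/128}$. For every isotropic log-concave target, error $\opt+\Lambda\rho/\beta+\eps$ can be achieved by an ordinary learner in time $\poly(d)$, while the SQ complexity of achieving it testably is $d^{\Theta(\log d/\log\Lambda)}$.
\end{corollary}

A tradeoff of this shape appears in \cite[Theorem 5.1]{GKSV23a}. For strongly log-concave targets, that theorem gives error $O(\sqrt k\,\opt^{1-1/(k+1)})+\eps$ in time $(d/\eps)^{\widetilde O(k)}$, and so uses quasipolynomial time to make the loss logarithmic. This loss was later removed \cite{GKSV23b}. Theorem~\ref{thm:intro-lower} shows that once the two noise models are combined, a loss of the same form in $\beta$ is unavoidable, even for the Gaussian.

\paragraph{Our techniques}
A corrupted label at distance $R$ along some direction affects the first moment in that direction as much as $R$ typical labels do. The relevant value of $R$ is the distance at which the marginal can hold mass about $\beta$. Under a log-concave marginal this is $O(\log(1/\beta))$. Under a marginal that only shares $k$ moments with the target, it can be of order $\beta^{-1/k}$. We construct an instance that converts this extra distance into excess error, and an algorithm whose excess error exceeds $\rho/\beta$ by only a factor $\poly(R,\log(1/\beta))$.

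\subsection{Related work}
Tester-learners with error $O(\opt)+\eps$ for the Gaussian were also given in \cite{DKKLZ23}, and \cite{GKSV23b} extended both results of \cite{GKSV23a} to testers that accept whole families of marginals. These works treat the two noise models separately. Misspecified Massart noise was studied without distributional assumptions in \cite{CKMY20}.

Testing is known to increase the sample complexity of learning convex sets and monotone functions \cite{RV23}. For halfspaces, the closest lower bounds concern the more demanding task of testing the \emph{noise} assumption. For that task, \cite{GKSV25} gives an SQ bound of $d^{\Omega(1/\eps^2)}$ at noise rate $1/2$, and \cite{DIKL26} shows that the dependence on $1/\beta^2$ must be exponential. There the tester must be sound for labels that the ordinary learner never has to handle. In Corollary~\ref{cor:sep} both algorithms receive the same promise on the labels. We know of no earlier superpolynomial gap for halfspaces that comes from testing the marginal alone.

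We use several known ideas. Hiding a moment-matched distribution along a random direction is due to \cite{DKS17}. It was extended to very spiky distributions in \cite{DKRS23}, where it is used to hide mass on a hyperplane. A heavy tail hidden from moments was used in \cite{KSV24} against learning with distribution shift. Proposition~\ref{prop:classical} localizes the Massart construction of \cite{DKKTZ22}. Our algorithm follows \cite{CKMY20,DKKTZ21} in reweighting the examples to find an update direction, and follows \cite{GKSV23a} in testing moments inside a band. Our disagreement test is a variant of those in \cite{GKSV23a,GKSV23b,DKKLZ23}.

\subsection{Technical overview}
For the lower bound, start with the target marginal and labels of bias $2\beta$ towards $\sign(x_1)$. A tester must accept this distribution. Now tilt the halfspace by an angle $\theta$ in a hidden direction, with coordinate $u$. The labels in the wedge between the two halfspaces are biased the wrong way, and declaring them corrupted would cost $\rho\approx\beta\theta$.

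We instead give the wedge the correct bias and repair the moments that this changes. Correctly labeled points at $u=0$ repair the zeroth moment at no cost. The moments of degrees $1,\dots,k$ are repaired by arbitrarily labeled points with $|u|\le R$. A polynomial that is bounded on $[-R,R]$ varies slowly near $0$, so by duality these points need mass only $\rho\approx\beta\theta k/R$. Last, we put mass $\theta/k^2$ immediately next to the tilted hyperplane and label it without noise. Its two sides cancel in all low-degree label moments, but a hypothesis that misses the tilt errs on half of it. If $R\lesssim\beta^{-1/k}$, a bounded change of density hides all of these additions from the first $k$ moments of the marginal.

For the upper bound, consider a band around the current vector $w$. The mean of $yx$ over the band points towards the optimum, except for an error proportional to the correlation $b$ between $y$ and $w\cdot x$. In \cite{GKSV23a} this error is controlled by making the band thinner by a factor $\beta$, but a thin band is cheap to corrupt. We keep the band wide. If the error dominates, then the optimal vector is almost in the kernel of a label-weighted second moment matrix. We show that \emph{any} eigenvector with a small eigenvalue lets us either cancel $b$ outright or halve it by down-weighting a thin slab. After $O(\log(1/\beta))$ halvings the error is harmless.

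\section{Preliminaries}

\paragraph{Notation and setup}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$, $d\ge2$, with regression function $m(x)=\E[y\mid x]$. Halfspaces are origin-centered, $\sign(0)=1$, and $\opt$ is the least error of a halfspace. Note that $\err(h)=(1-\E[yh(x)])/2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\gamma$ for the standard Gaussian measure on $\R$, $\Phi$ for its distribution function, and $G$ for a sample from it.

\begin{definition}[Corrupted Massart noise]
Let $\beta\in(0,1]$. We say that $D$ has \emph{$(\beta,\rho)$-noise} if some halfspace $f^*(x)=\sign(w^*\cdot x)$ satisfies $\E(\beta-mf^*)_+\le2\rho$.
\end{definition}

Taking $m_0=f^*\max\{\beta,mf^*\}$ shows that this is equivalent to
\begin{equation}\label{eq:decomp}
m=m_0+e,\qquad \beta\le m_0f^*\le1,\qquad |e|\le2,\qquad \E|e|\le2\rho ,
\end{equation}
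which is the description in the introduction. The error of $f^*$ exceeds the Bayes error by $\E(-mf^*)_+$, so $\err(f^*)\le\opt+2\rho$.

\begin{definition}[Testable learning, \cite{RV23,GKSV23a}]
A \emph{tester-learner} for $D^*$ with error $\opt+\Delta$ under $(\beta,\rho)$-noise either rejects or outputs a hypothesis $h:\R^d\to\{\pm1\}$, subject to two conditions.
\begin{enumerate}[label=(\alph*)]
\item (Soundness.) If $D$ has $(\beta,\rho)$-noise, the probability of outputting an $h$ with $\err(h)>\opt+\Delta$ is at most $1/3$.
\item (Completeness.) If $D$ has marginal $D^*$, the probability of rejecting is at most $1/3$.
\end{enumerate}
\end{definition}

An SQ algorithm \cite{Kea98} adaptively submits functions $\phi:\R^d\times\{\pm1\}\to[-1,1]$ and receives arbitrary values within a tolerance $\tau$ of $\E_D\phi$. Its \emph{complexity} is the larger of $1/\tau$ and the number of queries.

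\begin{proposition}[\cite{LV07,KLT09,GM11}]\label{prop:lc}
Let $x$ be isotropic and log-concave in $\R^n$.
\begin{enumerate}[label=(\alph*)]
\item Orthogonal projections of $x$ are isotropic and log-concave. Those of dimension one or two have density at most $Ce^{-c\|\cdot\|}$ everywhere, and at least $c$ within distance $c$ of the origin.
\item $\pr[\,|\|x\|-\sqrt n|\ge\sqrt n/3\,]\le Ce^{-c\sqrt n}$.
\end{enumerate}
\end{proposition}

Let $w,v$ be orthonormal and $0\le s'\le s$. If $w$ and $w+s'v$ classify $x$ differently, then $|w\cdot x|\le s|v\cdot x|$. Hence
\begin{equation}\label{eq:psi}
\ind\{\sign(w\cdot x)\ne\sign((w+s'v)\cdot x)\}\le\psi_{s,w,v}(x):=\frac{s^2(1+(v\cdot x)^2)}{s^2+(w\cdot x)^2}.
\end{equation}
By Proposition~\ref{prop:lc}(a), $\E\psi_{s,w,v}\le Cs$ under any isotropic log-concave distribution.

\begin{proposition}[see e.g.\ \cite{Riv90}]\label{prop:poly}
Let $p(u)=\sum_{j\le k}p_ju^j$ and $R\ge1$. Then
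\begin{enumerate}[label=(\alph*)]
\item $|p_j|\le\frac{(k/R)^j}{j!}\max_{[-R,R]}|p|$;
\item $\max_{[-R,R]}|p|\le(2R)^k\max_{[-1,1]}|p|$;
\item $\max_{[-1,1]}|p|\le\frac{(k+1)^2}{2}\int_{-1}^1|p|\le3(k+1)^2\,\E|p(G)|$.
\end{enumerate}
\end{proposition}

Part (a) is V.~Markov's coefficient bound, (b) is Chebyshev's growth bound, and (c) follows by expanding $p$ in Legendre polynomials.

The orthonormal Hermite polynomials $H_j$ satisfy $H_j'=\sqrt jH_{j-1}$ and, by their recurrence, $|H_j(u)|\le(1+|u|)^j$. Standard Gaussians $G,G'$ with correlation $\chi$ satisfy $\E H_i(G)H_j(G')=\chi^j\ind\{i=j\}$. We also use Gaussian hypercontractivity \cite{OD14}: a polynomial $F$ of degree $j$ has $\|F\|_p\le p^{j/2}\|F\|_2$ for $p\ge2$, and $\|F\|_2\le3^j\|F\|_1$.

\section{Hiding a direction in a log-concave distribution}\label{sec:hiding}

This section reduces our lower bounds to one-dimensional constructions. Here and in Section~\ref{sec:lower}, $d$ exceeds a large absolute constant, $D^*$ is any isotropic log-concave distribution on $\R^d$, the integer $k$ satisfies $1\le k\le d^{1/32}$, and
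\[
\tau=d^{-k/32}.
\]
Fix $\theta\in[\tau,1]$. For $x=(x_1,x')$ and $v\in\R^{d-1}$, let
\[
\hat x=\frac{x'}{\|x'\|},\qquad t(x)=\frac{\sqrt d\,x_1}{\theta\|x'\|},\qquad
f_v(x)=\sign\big(t(x)+v\cdot\hat x\big)=\sign\Big(x_1+\frac{\theta\, v\cdot x'}{\sqrt d}\Big).
\]
Each $f_v$ is a halfspace. We draw $v\sim\mathcal N(0,I_{d-1})$, so $v\cdot\hat x$ is a standard Gaussian for every fixed $x$. The event $\mathcal E=\{\sqrt d/2\le\|x'\|\le2\sqrt d\}$ fails with probability at most $Ce^{-c\sqrt d}$, which is $o(d^{-3k})$. On $\mathcal E$, $t(x)$ is within a factor $2$ of $x_1/\theta$. Since $x_1$ has bounded density,
\begin{equation}\label{eq:t}
\E_{D^*}\,e^{-|t(x)|}\le C\theta .
\end{equation}

\begin{definition}[Hidden family]\label{def:hidden}
For $t\in\R$, let $q_t^0$ be a distribution on $\{\pm1\}$, and let $q_t(u,y)$ be a probability density with respect to $\gamma$ times counting measure, both jointly measurable in their arguments and $t$. The family is \emph{hidden} if every function $g=q_t(\cdot,y)-q_t^0(y)$ satisfies
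\[
|\E_\gamma[gH_j]|\le d^{-k}\ \ (j\le k),\qquad|\E_\gamma[gH_j]|\le2d^{j/32}\ \ (j>k),\qquad\|g\|_\infty\le e^{d^{1/6}}.
\]
We let $D_0$ and $D_v$ have densities $q^0_{t(x)}(y)$ and $q_{t(x)}(v\cdot\hat x,y)/Z_v$ with respect to $D^*$ times counting measure, where $Z_v$ is the normalizing constant.
\end{definition}

The distribution $D_0$ has marginal $D^*$, but $D_v$ need not. The next proposition is proved in Appendix~\ref{app:hiding}.

\begin{proposition}\label{prop:sq}
Fix a hidden family and a set $\G\subseteq\R^{d-1}$ of Gaussian measure at least $2^{-d^{1/10}}$. Consider an algorithm that makes at most $2^{d^{1/10}}$ queries of tolerance $\tau$, and that outputs a hypothesis with probability at least $2/3$ when given exact answers for $D_0$. Then there are $v\in\G$ with $|Z_v-1|\le\tau/10$ and a valid oracle for $D_v$ under which, with probability more than $1/2$, the algorithm outputs an $h$ with
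\[
\E_{D_v}[yh(x)]\le\E_{D_0}[yh(x)]+\tau .
\]
\end{proposition}

To match moments, we use a standard duality argument.

\begin{proposition}\label{prop:dual}
Let $I$ be an interval, and let $(L_t)$ be a measurable family of linear functionals on polynomials of degree at most $k$, with $|L_t(p)|\le a\,\E_\gamma[|p|\ind_I]$. Then there is a jointly measurable $r_t(u)$, supported on $u\in I$, with $|r_t|\le2a$ and $\E_\gamma[r_tp]=L_t(p)$ for all such $p$.
\end{proposition}

\begin{proof}
The dual space is finite-dimensional, so some polytope lies between its balls of radii $a$ and $2a$. By the Hahn--Banach theorem, each vertex is represented by a function on $I$ bounded by $2a$. Interpolate these functions linearly on a triangulation of the polytope.
\end{proof}

\section{Lower bounds for corrupted Massart noise}\label{sec:lower}

\begin{theorem}[Lower bound for tester-learners]\label{thm:lower}
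There is an absolute constant $c_0>0$ with the following property. Let $d,D^*,k,\tau$ be as in Section~\ref{sec:hiding}, and suppose that
\[
\tau\le\beta\le c_0/k^2\qquad\text{and}\qquad\Delta:=c_0k^{-3}\min\{1,\rho/\beta^{1+1/k}\}\ge\tau .
\]
Then no tester-learner for $D^*$ achieves error $\opt+\Delta$ under $(\beta,\rho)$-noise using at most $2^{d^{1/10}}$ queries of tolerance $\tau$. This holds even if completeness is required only for labels given by $\sign(x_1)$ with random classification noise of rate $1/2-\beta$.
\end{theorem}

We set the parameters
\[
\mu=\frac1{24(k+1)^2},\qquad R=\frac{\beta^{-1/k}}{C_0},\qquad\lambda=\min\{1,k/R\},\qquad\omega=d^{-2k},
\]
where the absolute constant $C_0\ge3$ is so large that $32(2/C_0)^k\le\mu$ for all $k\ge 1$. By this choice and since $\beta\ge\tau$,
\begin{equation}\label{eq:R}
32\beta(2R)^k\le\mu,\qquad\max\{R,1\}+2\le d^{1/32}.
\end{equation}
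The following lemma contains the construction. We write $q_t^+=\sum_yq_t(\cdot,y)$ and $q_t^-=\sum_yy\,q_t(\cdot,y)$, and let $f_t(u)=\sign(t+u)$.

\begin{lemma}\label{lem:construction}
There are a hidden family with $q^0_t(y)=\frac12(1+2\beta y\sign t)$ and functions $W_t\ge0$ such that, for all $t$ and $u$,
\begin{enumerate}[label=(\alph*)]
\item $(\beta q_t^+-f_tq_t^-)_+\le\frac32W_t$;
\item $f_tq_t^-\ge2\beta-W_t+\frac{\mu}{\omega}\ind\{|t|\le1,\ 0<|t+u|<\omega\}$;
\item $\E_\gamma W_t\le30\beta\lambda e^{-|t|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $p$ is a polynomial of degree at most $k$. Assume first that $R\ge k$.

\emph{Repairing the label moments.} Consider the signed measure $d\nu_t=2\beta(\sign t-f_t)\,d\gamma$. It has constant sign $\sign t$, and $|\nu_t|$ is $4\beta$ times a Gaussian tail beyond distance $|t|$. In particular $\|\nu_t\|\le2\beta$, where $\|\cdot\|$ is total mass in absolute value.

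For the norm $\max_{[-R,R]}|p|$, the dual unit ball is the convex hull of the signed point evaluations. So Proposition~\ref{prop:poly}(a) gives finitely supported signed measures $\xi^{(j)}$ on $[-R,R]$ with $\int p\,d\xi^{(j)}=p_j$ and $\|\xi^{(j)}\|\le(k/R)^j/j!$. Put
\[
\xi_t=\sum_{j=1}^k\Big(\int u^j\,d\nu_t\Big)\xi^{(j)}.
\]
The term $j=0$ is omitted, and this is the source of the saving. Since $\lambda=k/R\le1$,
\begin{equation}\label{eq:far}
\|\xi_t\|\le\int(e^{\lambda|u|}-1)\,d|\nu_t|\le4\beta\lambda\,\E[e^G\ind\{G\ge|t|\}]\le4\beta\lambda e^{-|t|}\,\E e^{2G}\le30\beta\lambda e^{-|t|}.
\end{equation}
Define a positive measure $\alpha_t$ on $\R\times\{\pm1\}$ with three kinds of atoms:
\begin{itemize}
\item an \emph{anchor} of mass $\|\nu_t\|$ at $(0,\sign t)$;
\item the \emph{outliers}, which are the atoms of $|\xi_t|$, each labeled by its sign in $\xi_t$;
\item if $|t|\le1$, a \emph{boundary pair}, with mass $\mu/2$ at each of $(-t,+1)$ and $(-t,-1)$.
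\end{itemize}
The boundary pair cancels when weighted by the label, so
\begin{equation}\label{eq:label-moments}
\int y\,p(u)\,d\alpha_t=p_0\int d\nu_t+\sum_{j=1}^kp_j\int u^j\,d\nu_t=\int p\,d\nu_t .
\end{equation}

\emph{Repairing the marginal.} By Proposition~\ref{prop:poly}(b,c), \eqref{eq:R} and \eqref{eq:far},
\[
\int|p|\,d\alpha_t\le\big(\mu+2\beta+30\beta(2R)^k\big)\max_{[-1,1]}|p|\le2\mu\max_{[-1,1]}|p|\le\tfrac14\E_\gamma|p| .
\]
Proposition~\ref{prop:dual} gives $r_t$ with $|r_t|\le1/2$ and $\E_\gamma[r_tp]=\int p\,d\alpha_t$. Define the \emph{bulk} density
\[
b_t(u,y)=\tfrac12\big(1-r_t(u)+2\beta yf_t(u)\big)\ge0 .
\]
For each label $y$, the atoms with that label contribute $\frac12(\int p\,d\alpha_t+y\int p\,d\nu_t)$ to the integral of $p$, by \eqref{eq:label-moments}. Adding the bulk gives
\begin{equation}\label{eq:exact}
\E_\gamma[b_t(\cdot,y)\,p]+\int p(u)\,\alpha_t(du,\{y\})=q_t^0(y)\,\E_\gamma p .
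\end{equation}

\emph{Passing to densities.} Spread each atom $(a,y)$ uniformly over the open interval between $a$ and $a+y\omega$. Let $q_t$ be the sum of $b_t$ and the density of the spread atoms with respect to $\gamma$. Let $W_t$ be the density of the spread outliers, summed over labels. Taking $p=1$ above shows that $q_t$ is a probability density and that $\alpha_t$ has mass at most $1$.

By \eqref{eq:R}, all the intervals lie where $1+|u|\le d^{1/32}$. For $j\le k$, spreading therefore changes the left side of \eqref{eq:exact} with $p=H_j$ by at most $\omega\sqrt k\,d^{k/32}\le d^{-k}$. For any $j$, the spread atoms contribute at most $d^{j/32}$ to the $j$th Hermite coefficient, and $b_t-q_t^0$ contributes at most $1$ because it is bounded by $1$. Finally, $|q_t-q_t^0|\le1+3\omega^{-1}e^{d^{1/16}}\le e^{d^{1/6}}$. So the family is hidden.

The spread anchor and boundary pair carry the label $f_t(u)$. Their contribution to $\beta q_t^+-f_tq_t^-$ is thus nonpositive. So is that of the bulk, which equals $\beta(1-r_t)-2\beta$. The outliers contribute at most $(1+\beta)W_t$, which proves (a). To $f_tq_t^-$, the bulk contributes $2\beta$, the anchor at least $0$, and the outliers at least $-W_t$. The boundary pair contributes at least $\sqrt{2\pi}\mu/(2\omega)$ on its support. This proves (b), and (c) is \eqref{eq:far}.

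If $R<k$, let $\alpha_t$ consist of the boundary pair alone, and use $\sign t$ in place of $f_t(u)$ in the bulk. Then \eqref{eq:exact} holds again and the family is hidden. Take $W_t=4\beta\ind\{f_t\ne\sign t\}$. Where $f_t\ne\sign t$, the bulk contributes at most $3.5\beta$ in (a) and exactly $2\beta-W_t$ in (b). Part (c) follows from $\Phi(-|t|)\le e^{-|t|}$ and $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta=\min\{1,c_1\rho/(\beta\lambda)\}$ for a small absolute constant $c_1$. We choose $c_0$ after all other constants. Since $1/\lambda\ge R/k$,
\begin{equation}\label{eq:theta}
\theta\ge\frac{c_1}{C_0k}\min\{1,\rho/\beta^{1+1/k}\}=\frac{c_1k^2}{C_0c_0}\,\Delta\ge\tau .
\end{equation}
Use the family of Lemma~\ref{lem:construction}. Then $D_0$ is the distribution on which the theorem requires completeness, and $\E_{D_0}[yh(x)]\le2\beta$ for every $h$. Define
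\[
W(v)=\E_{D^*}W_{t(x)}(v\cdot\hat x),\qquad S(v)=\frac\mu\omega\,\pr_{D^*}\big[|t(x)|\le1,\ 0<|t(x)+v\cdot\hat x|<\omega\big].
\]
By part (c) and \eqref{eq:t}, $\E_vW(v)\le C\beta\lambda\theta$. So the set
\[
\G=\{v:\ W(v)\le4C\beta\lambda\theta,\ \ \sqrt d/2\le\|v\|\le2\sqrt d\}
\]
has Gaussian measure at least $1/2$. We choose $c_1$ so that $W(v)\le\rho$ on $\G$.

Next we bound $S(v)$ for $v\in\G$. For a small constant $c_2$, consider the event
\[
|x_1|\le c_2\theta,\qquad0<|x_1/\theta+v\cdot x'/\sqrt d|<\omega/2 .
\]
Together with $\mathcal E$, it implies the event in the definition of $S(v)$. In the orthonormal coordinates $(x_1,v\cdot x'/\|v\|)$, it is a parallelogram of area at least $c_2\theta\omega$, up to a null set, lying within distance $3c_2+\omega$ of the origin. By Proposition~\ref{prop:lc}(a), its probability is at least $c\theta\omega\ge cd^{-3k}$, which is much larger than $\pr[\mathcal E^c]$. Thus $S(v)\ge c\mu\theta$. Since $\beta\le c_0/k^2$, we also have $W(v)\le S(v)/2$.

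Suppose that a tester-learner exists, and take $v\in\G$ and the oracle from Proposition~\ref{prop:sq}. The regression function of $D_v$ is $m(x)=(q^-_{t(x)}/q^+_{t(x)})(v\cdot\hat x)$, so part (a) gives
\[
\E_{D_v}(\beta-mf_v)_+\le\frac{3W(v)}{2Z_v}\le2\rho .
\]
Hence $D_v$ has $(\beta,\rho)$-noise and soundness applies to it. By part (b),
\[
\E_{D_v}[yf_v(x)]\ge Z_v\E_{D_v}[yf_v(x)]-\tau\ge2\beta+S(v)/2-\tau .
\]
With probability more than $1/2$, however, the algorithm outputs an $h$ with $\E_{D_v}[yh(x)]\le2\beta+\tau$. For this $h$, by \eqref{eq:theta} and for $c_0$ small enough,
\[
\err(h)-\opt\ge S(v)/4-\tau\ge c\theta/k^2-\tau\ge3\Delta-\tau>\Delta .
\]
This contradicts soundness.
\end{proof}

For comparison, the following bound holds when the marginal is exactly $D^*$. It is proved in Appendix~\ref{app:classical}.

\begin{proposition}\label{prop:classical}
There is an absolute constant $C_1$ with the following property. Suppose that $\beta\le e^{-C_1k}$ and $\Delta:=e^{-C_1k}\min\{1,\rho/\beta\}\ge\tau$. Then no algorithm making at most $2^{d^{1/10}}$ queries of tolerance $\tau$ achieves error $\opt+\Delta$ with probability $2/3$ on all distributions with marginal $D^*$ and $(\beta,\rho)$-noise.
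\end{proposition}

\section{Learning and testably learning with corrupted Massart noise}

As in \cite{GKSV23a}, the tester compares moments with those of the target. For this purpose we assume that it can sample from $D^*$.

\begin{theorem}[Matching algorithms]\label{thm:upper}
Let $\beta,\eps\in(0,1]$. The following SQ algorithms exist under $(\beta,\rho)$-noise, and neither needs to know $\rho$.
\begin{enumerate}[label=(\alph*)]
\item For every isotropic log-concave $D^*$ and integer $k\ge1$, a tester-learner with error
$\opt+O(k^4\log^2(2/\beta))\,\rho/\beta^{1+1/k}+\eps$,
whose complexity and running time are $d^{O(k)}\poly(1/\beta,1/\eps)$.
\item For an unknown isotropic log-concave marginal, a learner with error
$\opt+O(\log^6(2/\beta))\,\rho/\beta+\eps$,
whose complexity and running time are $\poly(d,1/\beta,1/\eps)$.
\end{enumerate}
\end{theorem}

Answering each query with fresh examples gives the same bounds on sample complexity.

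Let $K$ be a large absolute constant and $\delta=K^{-8}$. For a unit vector $w$ and $\sigma\in(0,1]$, define the band and the rescaled point
\[
B=\{x:|w\cdot x|\le\sigma,\ \|x\|\le K\sqrt d\},\qquad z=x+(\sigma^{-1}-1)(w\cdot x)\,w .
\]
On $B$ we have $|w\cdot z|\le1$. Write $\E_B$ for expectation conditioned on $B$. For $R\ge1$, call the band \emph{$R$-regular} if $\pr[B]\ge\sigma/K$ and, for all unit vectors $a,a'$,
\begin{equation}\label{eq:regular}
\E_B(a\cdot z)^8\le K,\qquad\E_B(a\cdot z)^2(a'\cdot z)^2\ge1/K,\qquad\E_B|a\cdot z|^3\ind\{|a\cdot z|>R\}\le\delta\beta .
\end{equation}
The gap between the two parts of the theorem comes from the value of $R$ that each can guarantee.

\begin{proposition}\label{prop:band}
\begin{enumerate}[label=(\alph*)]
\item Under an isotropic log-concave marginal, every band is $R$-regular with $R=O(\log(2/\beta))$, and $\pr[|a\cdot z|\le r\mid B]\le Kr$ for all unit $a$ and $r>0$.
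\item There is a tester $T_1(w,\sigma)$ of complexity and running time $d^{O(k)}\poly(1/\sigma)$ that accepts the marginal $D^*$, and that accepts only if the band is $R$-regular with $R=O(k\beta^{-1/(4k)})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Proposition~\ref{prop:lc}(a) gives $\pr[|w\cdot x|\le\sigma]\ge c\sigma$ and $\E\|x\|^2\ind\{|w\cdot x|\le\sigma\}\le C\sigma d$. By Markov's inequality, $\pr[B]\ge c\sigma/2$. For a unit vector $v\perp w$, the conditional density of $(w\cdot z,v\cdot z)$ is then at most $Ce^{-c|v\cdot z|}$ on the strip $|w\cdot z|\le1$, and zero outside it. Every unit vector $a$ lies in the span of $w$ and some such $v$. So $a\cdot z$ has conditional density at most $Ce^{-c|\cdot|}$, with $c,C$ independent of $K$. This gives the bounds on moments, tails and small balls. It also shows that $|a\cdot z|$ and $|a'\cdot z|$ both exceed a constant with probability $1/2$, which gives the middle inequality of \eqref{eq:regular}. For large $K$, the bound on $\pr[B]$ and the first two inequalities hold with a factor $2$ to spare.

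(b) Let $\ell=4k+4$. The tester checks that $\pr[B]\ge\sigma/K$. It then checks that the conditional expectation of each monomial in $z$ of degree at most $\ell$ is within $d^{-\ell}/K$ of its value under $D^*$. The monomials are bounded by $d^{O(k)}$ on $B$, so tolerance $\sigma d^{-O(k)}$ suffices. The values under $D^*$ are estimated by sampling, with negligible failure probability. If the checks pass, the expectation of any product of at most $\ell$ unit linear forms is within $1/K$ of its value under $D^*$. This gives the first two inequalities of \eqref{eq:regular}, and also $\E_B(a\cdot z)^\ell\le(K\ell)^\ell$. The last expression in \eqref{eq:regular} is then at most $(K\ell)^\ell R^{3-\ell}$, which equals $\delta\beta$ for some $R=O(k\beta^{-1/(4k+1)})$.
\end{proof}

Given $R$, set
\[
N=\lceil\log_2(2/\beta)\rceil,\qquad r=\frac{\delta}{2KN},\qquad t_0=\frac{r^2}{64R},\qquad\zeta=\delta r^2\beta .
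\]
For a weight function $F(z)$, let
\[
g(F)=\E_B[yFz],\qquad b(F)=w\cdot g(F),\qquad M(F)=\E_B[yF\,(w\cdot z)\,zz^\top].
\]
A hat denotes an estimate with error at most $\zeta$ in absolute value, Euclidean norm or operator norm. Matrix estimates are symmetric.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} Finding an update direction in the band $(w,\sigma)$

\smallskip
Start with $f\equiv1$ and $\hat b=\hat b(f)$. Repeat the following steps until $F$ is defined.
\begin{enumerate}[itemsep=0pt]
\item Estimate $\E_B[1-f]$ within $\zeta$, and reject if the estimate exceeds $3\delta/4$.
\item If $|\hat b|\le\beta$, stop with $F=f$.
\item If all eigenvalues of $\hat M(f)$ have absolute value at least $r^2|\hat b|/4$, stop with $F=f$.
\item Take a unit eigenvector $a$ whose eigenvalue $\lambda$ has $|\lambda|<r^2|\hat b|/4$, and let $f'=f\cdot\min\{1,(a\cdot z)^2/r^2\}$.
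\item If $|\hat b(f')|>|\hat b|/2$, stop with $F=(a\cdot z)^2f-\kappa f'$, where $\kappa=\lambda/\hat b(f')$. Otherwise replace $(f,\hat b)$ by $(f',\hat b(f'))$.
\end{enumerate}
Output the projection of $\hat g(F)/(3K)$ onto $w^\perp$.
\end{minipage}}
\end{center}

Initially $|\hat b|\le2$, and each replacement halves it, so there are at most $N$ replacements. Under an isotropic log-concave marginal, Proposition~\ref{prop:band}(a) gives $\E_B[1-f]\le NKr=\delta/2$ throughout. In that case the algorithm never rejects, whatever the labels are.

\begin{lemma}\label{lem:direction}
Let $D$ have $(\beta,\rho)$-noise with respect to $w^*=\cos\theta\,w+\sin\theta\,v$, where $v\perp w$ is a unit vector. Suppose that the band is $R$-regular and that
\[
\frac{2KR^3\rho}{\delta\beta}\le\sigma\le t_0\sin\theta .
\]
If Algorithm 1 does not reject, then its output $g$ satisfies $\|g\|\le1$ and $v\cdot g\ge\delta\beta$.
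\end{lemma}

\begin{proof}
Let $t=\sigma\cot\theta$ and $n=(v+tw)/\sqrt{1+t^2}$. Then $|t|\le t_0$ and $f^*(x)=\sign(n\cdot z)$. With $m_0$ and $e$ as in \eqref{eq:decomp}, put
\[
A=\E_B[F\,m_0\,(n\cdot z)]=\E_B\big[F\,|m_0|\,|n\cdot z|\big].
\]
We show that $A$ dominates both the corruption and the term $t\,b(F)$.

\emph{The signal.} We always have $0\le f\le1$, and step 1 ensures $\E_B[1-f]\le\delta$. In step 5, $|\kappa|\le r^2/2$ and $r^2f'\le(a\cdot z)^2f$. Hence
\[
F=f\qquad\text{or}\qquad\tfrac12(a\cdot z)^2f\le F\le\tfrac32(a\cdot z)^2f .
\]
By Cauchy--Schwarz, H\"older's inequality and \eqref{eq:regular},
\[
\E_B|n\cdot z|\ge\frac{(\E_B(n\cdot z)^4)^2}{\E_B|n\cdot z|^7}\ge K^{-3},\qquad
\E_B(a\cdot z)^2|n\cdot z|\ge\frac{(\E_B(a\cdot z)^2(n\cdot z)^2)^2}{\E_B(a\cdot z)^2|n\cdot z|^3}\ge K^{-3}.
\]
Inserting the factor $f$ lowers either expectation by at most $\sqrt{\delta K}\le K^{-3}/2$. Since $|m_0|\ge\beta$,
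\begin{equation}\label{eq:A}
A\ge\beta K^{-3}/4 .
\end{equation}

\emph{The corruption.} For any unit vector $a$, let $Y=\max\{1,|a\cdot z|,|n\cdot z|\}$. By \eqref{eq:regular}, $\E_BY^3\ind\{Y>R\}\le2\delta\beta$. Also $\E_B|e|\le2K\rho/\sigma\le\delta\beta/R^3$ and $|e|\le2$. Therefore
\begin{equation}\label{eq:e}
\E_B|e|Y^3\le5\delta\beta .
\end{equation}
In both cases $F|n\cdot z|\le2Y^3$ for a suitable $a$, so $n\cdot g(F)\ge A-10\delta\beta\ge3A/4$.

\emph{The component along $w$.} We claim that $t_0|b(F)|\le A/2$. If the algorithm stops in step 2, then $|b(F)|\le2\beta$. If it stops in step 5, then
\[
|b(F)|=|a^\top M(f)a-\kappa\,b(f')|\le2\zeta\le2\beta ,
\]
because the same expression vanishes for the estimates. In these two cases the claim follows from \eqref{eq:A} and $t_0\le\delta$.

Suppose that it stops in step 3, so $F=f$ and $|\hat b|>\beta$. For every unit vector $a$, splitting on whether $|a\cdot z|\le R$ and using \eqref{eq:e},
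\[
|a^\top M(f)n|\le\E_B\big[f\,(|m_0|+|e|)\,|a\cdot z|\,|n\cdot z|\big]\le RA+2\delta\beta+5\delta\beta\le2RA .
\]
On the other hand, every eigenvalue of $M(f)$ has absolute value at least $r^2|\hat b|/4-\zeta\ge r^2|b(f)|/16$. So $r^2|b(f)|/16\le\|M(f)n\|\le2RA$, which is the claim.

Combining the three bounds,
\[
v\cdot g(F)=\sqrt{1+t^2}\;n\cdot g(F)-t\,b(F)\ge A/4\ge\beta K^{-3}/16 .
\]
Finally, \eqref{eq:regular} gives $\|g(F)\|\le2K$. The lemma follows after allowing for the error $\zeta\le\delta\beta$ and dividing by $3K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $R$ from Proposition~\ref{prop:band}(b) for the tester-learner, and from Proposition~\ref{prop:band}(a) for the learner. For each $s=\frac12,\frac14,\dots$, down to the first value below $\eps$, set $\sigma=t_0s$ and $\alpha=\delta\beta s$. Start from any unit vector $w$ and perform $\lceil5/\alpha^2\rceil$ updates
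\[
w\leftarrow\frac{w+\alpha g}{\|w+\alpha g\|},
\]
where $g$ is the output of Algorithm 1 on $(w,\sigma)$. Estimate within $\eps$ the errors of all iterates and their negations, and output the best one.

Before each update, the tester-learner runs $T_1(w,\sigma)$ and a second test $T_2(w,s)$, which checks that
\[
\pr[\|x\|^2>d/s]\le2s\qquad\text{and}\qquad\max_{v\perp w,\ \|v\|=1}\E\big[\psi_{2s,w,v}(x)\ind\{\|x\|^2\le d/s\}\big]\le Ks .
\]
The maximum is the top eigenvalue of a matrix that can be estimated with tolerance $\poly(s/d)$. The target passes both checks with room to spare, by Markov's inequality and the bound following \eqref{eq:psi}. The tester-learner rejects if $T_1$, $T_2$ or Algorithm 1 does. Completeness and the bounds on complexity follow.

Now suppose that $D$ has $(\beta,\rho)$-noise and that no rejection occurs. Then every band used is $R$-regular. Let
\[
s_*=\frac{2KR^3\rho}{\delta\beta t_0}=O(R^4N^2\rho/\beta).
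\]
We show that the error is $\opt+O(s_*+\eps)$. This is trivial if $s_*>1/2$. Otherwise some $s$ on the list satisfies $s_*\le s\le2\max\{s_*,\eps\}$, and we consider its iterates. Let $\theta$ be the angle between $w$ and $w^*$. While $\sin\theta\ge s$, Lemma~\ref{lem:direction} gives $w^*\cdot g\ge s\delta\beta=\alpha$. Since $g\perp w$ and $\|g\|\le1$, normalization moves $w+\alpha g$ by at most $\alpha^2/2$. So each such update raises $w^*\cdot w$ by at least $\alpha^2/2$, which can happen at most $4/\alpha^2$ times.

Some iterate at which an update is performed therefore has $\sin\theta<s$. One of $\pm w$ then makes an acute angle with $w^*$ whose tangent is at most $2s$. By \eqref{eq:psi}, together with $T_2$ or log-concavity, it disagrees with $f^*$ with probability $O(s)$. Its error is at most $\opt+2\rho+O(s)$. Substituting the two values of $R$ and rescaling $\eps$ completes the proof.
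\end{proof}

\paragraph{Tsybakov noise}
Suppose that $mf^*\ge0$ and $\pr[mf^*\le\beta]\le A\beta^a$ for all $\beta$, where $A,a>0$ are constants. Then $D$ has $(\beta,A\beta^{1+a})$-noise for every $\beta$. Taking $k=\lceil2/a\rceil$ and $\beta=\poly(\eps)$ in Theorem~\ref{thm:upper}(a) gives a tester-learner with error $\opt+\eps$ and running time $\poly(d,1/\eps)$. This is a testable counterpart of the learner of \cite{DKKTZ21}.

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We may assume that $d$ is large. The ordinary learner is Theorem~\ref{thm:upper}(b). For the tester-learner, take $k=\lceil3\log d/\log\Lambda\rceil$ in Theorem~\ref{thm:upper}(a). The factor multiplying $\rho/\beta$ is then $O(\log^6d)\,\Lambda^{1/3}\le\Lambda$.

For the lower bound, take $k=\lfloor\log d/(2\log\Lambda)\rfloor\ge64$ in Theorem~\ref{thm:lower}. Then $\tau\le d^{-2}\le\beta\le c_0/k^2$ and $\beta^{-1/k}\ge\Lambda^2$. Hence $\Delta\ge c_0k^{-3}\Lambda^2/d\ge2\Lambda/d$, which exceeds both $\tau$ and $\Lambda\rho/\beta+\eps$.
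\end{proof}

\begin{thebibliography}{DKKTZ22}
\small
\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, M.~Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.
\bibitem[DIKL26]{DIKL26} I.~Diakonikolas, G.~Iakovidis, D.~Kane, S.~Liu. Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.
\bibitem[DKKLZ23]{DKKLZ23} I.~Diakonikolas, D.~Kane, V.~Kontonis, S.~Liu, N.~Zarifis. Efficient testable learning of halfspaces with adversarial label noise. NeurIPS 2023.
\bibitem[DKKTZ21]{DKKTZ21} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Efficiently learning halfspaces with Tsybakov noise. STOC 2021.
\bibitem[DKKTZ22]{DKKTZ22} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022.
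\bibitem[DKRS23]{DKRS23} I.~Diakonikolas, D.~Kane, L.~Ren, Y.~Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem[DKTZ20a]{DKTZ20a} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020.
\bibitem[DKTZ20b]{DKTZ20b} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS 2020.
\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans, P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
\bibitem[GKSV23a]{GKSV23a} A.~Gollakota, A.~Klivans, K.~Stavropoulos, A.~Vasilyan. An efficient tester-learner for halfspaces. arXiv:2302.14853.
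\bibitem[GKSV23b]{GKSV23b} A.~Gollakota, A.~Klivans, K.~Stavropoulos, A.~Vasilyan. Tester-learners for halfspaces: universal algorithms. NeurIPS 2023.
\bibitem[GKSV25]{GKSV25} S.~Goel, A.~Klivans, K.~Stavropoulos, A.~Vasilyan. Testing noise assumptions of learning algorithms. arXiv:2501.09189.
\bibitem[GM11]{GM11} O.~Gu\'edon, E.~Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. \emph{Geom.\ Funct.\ Anal.}, 2011.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.
\bibitem[KLT09]{KLT09} A.~Klivans, P.~Long, A.~Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM 2009.
\bibitem[KSV24]{KSV24} A.~Klivans, K.~Stavropoulos, A.~Vasilyan. Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds. COLT 2024.
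\bibitem[LV07]{LV07} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Riv90]{Riv90} T.~Rivlin. \emph{Chebyshev Polynomials}, second edition. Wiley, 1990.
\bibitem[RV23]{RV23} R.~Rubinfeld, A.~Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:sq}}\label{app:hiding}

Fix a query $\phi$, and define
\[
g_x(u)=\sum_y\phi(x,y)\big(q_{t(x)}(u,y)-q^0_{t(x)}(y)\big),\qquad
F(v)=\E_{x\sim D^*}\,g_x(v\cdot\hat x)=Z_v\E_{D_v}\phi-\E_{D_0}\phi .
\]
We first prove that
\begin{equation}\label{eq:one-query}
\pr_v[|F(v)|>\tau/10]\le2^{-d^{1/8}}.
\end{equation}
Let $x,\tilde x$ be independent samples from $D^*$, and let $\chi=\hat x\cdot\hat{\tilde x}$. If $x\in\mathcal E$ and $|\chi|>d^{-1/4}$, then $|x'\cdot\hat{\tilde x}|>d^{1/4}/2$. So Proposition~\ref{prop:lc} gives $\pr[|\chi|>d^{-1/4}]\le Ce^{-cd^{1/4}}$. With $J=\lfloor d^{1/5}\rfloor$, it follows that
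\[
\E|\chi|^j\le2d^{-j/4}\qquad\text{for all }j\le J+1 .
\]
Expand $g_x=\sum_ja_j(x)H_j$, and let $F_j(v)=\E_x[a_j(x)H_j(v\cdot\hat x)]$. The Gaussians $v\cdot\hat x$ and $v\cdot\hat{\tilde x}$ have correlation $\chi$. Hence $F=\sum_jF_j$ is an orthogonal decomposition, $F_j$ is a polynomial of degree at most $j$, and
\[
\|F_j\|_2^2=\E[a_j(x)a_j(\tilde x)\chi^j].
\]
Let $p=d^{1/8}$. For $j\le J$, hypercontractivity gives $\|F_j\|_p\le\sqrt2\,d^{-j/16}\sup_x|a_j(x)|$. By Definition~\ref{def:hidden},
\[
\Big\|\sum_{j\le J}F_j\Big\|_p\le C\sum_{j\le k}d^{-k-j/16}+C\sum_{j>k}d^{-j/32}\le Cd^{-1/32}\tau .
\]
By Markov's inequality, this part of $F$ exceeds $\tau/20$ in absolute value with probability at most $(Cd^{-1/32})^p\le4^{-p}$. For the remaining part, Cauchy--Schwarz over $j$ gives
\[
\Big\|\sum_{j>J}F_j\Big\|_2^2\le\sup_x\|g_x\|_2^2\cdot\E|\chi|^{J+1}\le8e^{2d^{1/6}}d^{-(J+1)/4}\le4^{-p}(\tau/20)^2 ,
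\]
where the last step uses $k\le d^{1/32}$. Chebyshev's inequality now yields \eqref{eq:one-query}.

Fix the algorithm's random coins and run it with exact answers for $D_0$. Apply \eqref{eq:one-query} to its queries, to the constant function $1$, and to $yh(x)$ if it outputs a hypothesis $h$. Call $v$ \emph{bad} if $|F(v)|>\tau/10$ for one of these functions. The bad vectors have measure at most $(2^{d^{1/10}}+2)2^{-d^{1/8}}$, which is less than one hundredth of the measure of $\G$. By Fubini's theorem, some $v\in\G$ is bad with probability at most $1/100$ over the coins.

When $v$ is not bad, $|Z_v-1|\le\tau/10$, and each of the listed functions satisfies
\[
|\E_{D_v}\phi-\E_{D_0}\phi|\le|F(v)|+|Z_v-1|\le\tau .
\]
Let the oracle for $D_v$ answer $\E_{D_0}\phi$ whenever that answer is valid, and $\E_{D_v}\phi$ otherwise. With probability at least $2/3-1/100$, the algorithm repeats its run on $D_0$ and outputs an $h$ with the stated property. \qed

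\section{Proof of Proposition~\ref{prop:classical}}\label{app:classical}

Choose $T=C\sqrt k$ so that $3^k\sqrt{\Phi(-T)}\le1/9$. By Cauchy--Schwarz and hypercontractivity, every polynomial $p$ of degree at most $k$ satisfies
\[
\E_\gamma\big[|p|\ind\{u<-T\}\big]\le\tfrac18\E_\gamma\big[|p|\ind\{u\ge-T\}\big].
\]
For $t\in[T,8T]$, Proposition~\ref{prop:dual} gives $r_t$, supported on $[-T,\infty)$, with $|r_t|\le1/4$ and $\E_\gamma[r_tp]=\E_\gamma[p\ind\{u<-t\}]$. For these $t$, set
\[
m_t^0=\tfrac12,\qquad m_t(u)=\tfrac12+r_t(u)-\ind\{u<-t\}.
\]
For all other $t$, set $m_t^0=m_t(u)=\beta\sign t$. Let $q_t=(1+ym_t)/2$ and $q_t^0=(1+ym_t^0)/2$. Their difference is bounded by $1$ and orthogonal to all polynomials of degree at most $k$, so the family is hidden. Every $D_v$ has marginal $D^*$, and $D_0$ has $(\beta,0)$-noise.

Take $\theta=(c/T)\min\{1,\rho/\beta\}$ with $c$ small. For $C_1$ large, $\theta\ge\Delta\ge\tau$. When $t\in[T,8T]$, we have $m_t(u)\sign(t+u)\ge1/4\ge\beta$. So for $\|v\|\le2\sqrt d$, inequality \eqref{eq:psi} gives
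\[
\E_{D_v}(\beta-mf_v)_+\le2\beta\,\pr[f_v(x)\ne\sign(x_1)]\le C\beta\theta\le2\rho .
\]

Let $\Gamma(v)=\E_{D_v}[yf_v(x)]-\E_{D^*}|m^0_{t(x)}|$. Averaged over $v$, a point with $t(x)=t$ contributes $\Phi(-t)$ to $\Gamma$ if $t\in[T,8T]$, and $-2\beta\Phi(-|t|)$ otherwise. The first case holds on $\mathcal E\cap\{2T\theta\le x_1\le4T\theta\}$, which has probability at least $c\theta$. Using \eqref{eq:t}, for $C_1$ large,
\[
\E_v\Gamma(v)\ge c\theta\,\Phi(-8T)-C\beta\theta\ge12\Delta .
\]
Since $\Gamma\le1$, the set $\G=\{v:\Gamma(v)\ge6\Delta,\ \|v\|\le2\sqrt d\}$ has measure at least $6\Delta-e^{-cd}\ge2^{-d^{1/10}}$. Every $h$ satisfies $\E_{D_0}[yh(x)]\le\E_{D^*}|m^0_{t(x)}|$. Proposition~\ref{prop:sq} therefore gives a $v\in\G$ and a valid oracle for $D_v$ under which, with probability more than $1/2$, the excess error is at least $(6\Delta-\tau)/2>\Delta$. \qed

\end{document}
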